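# Sharp Limits of Adaptive Group Lasso Feature Selection for Analytic Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Lasso followed by Adaptive Group Lasso (GL+AGL) selects the features of an analytic network consistently, under a tuning condition that involves an unknown Łojasiewicz exponent. Linear models need no such exponent: any adaptive power $\gamma>0$ can give both correct selection and parametric risk.

We show that the estimator itself causes a gap between the two settings, and we determine its size. For a fully connected tanh network with bounded weights, at least two inputs and at least three first-layer neurons, the answer depends only on the width $d_2$ of the second layer, whatever the depth. With first-stage penalty $n^{-1/4}$ and $\gamma\le3$, GL+AGL is consistent for all targets and input densities if and only if its second-stage penalty satisfies $n^{-\gamma/(8d_2-4)}\ll\zeta_n\ll1$. Over all tunings, consistency is compatible with excess risk $O_P(1/n)$ if and only if $\gamma>2d_2-1$. For general analytic networks, we also find the optimal dependence on the Łojasiewicz exponent.

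## 1 Introduction

Penalizing the input weights of a neural network is a common way to find the features it needs. Dinh and Ho (2020b) justified a two-stage version of this method for analytic networks. Suppose the excess risk is at least a constant times the $\nu$-th power of the distance to the set of its minimizers. They show that Group Lasso with penalty $\lambda_n\asymp n^{-1/4}$ shrinks the irrelevant weights at rate $n^{-1/(4\nu-4)}$, up to logarithms. A reweighted second stage is then selection consistent if its penalty vanishes and satisfies $\zeta_n\gtrsim n^{-\gamma/(4\nu-4)+\epsilon}$.

No bound on $\nu$ comes with this theorem, and it is not evident that $\nu$ belongs in it. The exponent measures degeneracy in every parameter direction, while the penalty sees only the first layer. One might hope that a finer analysis recovers the theory of Zou (2006), where every $\gamma>0$ allows consistent selection with no loss in the rate of estimation.

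In this work, we show that this hope fails for ordinary tanh networks, and we identify the best result that does hold. The governing quantity is an exponent $\kappa$: a network that accepts prediction error $\rho$ can lower its penalty by about $\rho^{1/\kappa}$. We prove matching necessary and sufficient tuning conditions in terms of $\kappa$. We then show that, for fully connected tanh networks, its worst-case value is exactly $2d_2$.

The hard example has a simple mechanism. The weight bound forces the target to use three copies of one first-layer neuron. Moving these copies apart by $y$ saves order $y$ in penalty and creates an error of order $y^2$. The second layer then performs Richardson extrapolation and reduces the error to order $y^{2d_2}$. Later layers cannot improve this trade-off.

## 2 Feature selection with bounded analytic networks

We use the setting of Dinh and Ho (2020b). A network is a map
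$$f_\alpha(x)=F(\theta,Px+p),\qquad \alpha=(P,p,\theta)\in\mathcal W=[-A,A]^{n_\alpha},$$
where $P\in\mathbb R^{d_1\times d_0}$ and $F$ is real valued and everywhere analytic. Our main example is the fully connected tanh network of depth $L\ge2$. With $\varphi=\tanh$, its pre-activations are
$$g^1=Px+p,\qquad g^i=W^i\varphi(g^{i-1})+q^i\in\mathbb R^{d_i},\qquad f_\alpha=g^L,\quad d_L=1.$$
In particular, $d_2=1$ when there is one hidden layer.

**Assumption 2.1.** The pairs $(X_i,Y_i)$ are i.i.d. The input has a positive continuous density on a bounded open set $\mathcal X$. Moreover, $Y_i=f^*(X_i)+\epsilon_i$, where $f^*=f_{\alpha^*}$, $\alpha^*\in\mathcal W$, and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$, with $\sigma>0$.

A target together with an input density is an *instance*. An input is *significant* if $f^*$ depends on it. We write $P=(u,v)$ for the columns of the significant and the non-significant inputs. Norms of functions are taken in $L^2$ of the input law unless indicated otherwise. Put
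$$\rho(\alpha)=\|f_\alpha-f^*\|,\qquad \mathcal H^*=\{\alpha\in\mathcal W:\rho(\alpha)=0\},\qquad \mathcal K=\{\alpha\in\mathcal H^*:v_\alpha=0\}.$$
Thus $\rho^2$ is the excess risk. Let $R_n$ be the empirical squared loss and $\operatorname{pen}(\alpha)=\sum_k\|P^{[:,k]}\|$. The two estimators are arbitrary measurable choices
$$\hat\alpha\in\arg\min_{\mathcal W}\{R_n+\lambda_n\operatorname{pen}\},\qquad
\tilde\alpha\in\arg\min_{\mathcal W}\Big\{R_n+\zeta_n\sum_k\frac{\|P^{[:,k]}\|}{\|\hat P^{[:,k]}\|^\gamma}\Big\}.$$
A column that vanishes in $\hat\alpha$ is held at zero in $\tilde\alpha$.

**Definition 2.2.** An estimator is *selection consistent* on an instance if, with probability tending to one, its nonzero columns are exactly the significant ones. It is *universally consistent* for a network if this holds on every instance.

We use Lemmas 3.1 and 3.2 of Dinh and Ho (2020b), which give three facts:

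- The significant columns are bounded away from zero on $\mathcal H^*$.
- Setting $v$ to zero maps $\mathcal H^*$ into $\mathcal K$.
- There are $c>0$ and $\nu\ge2$ with $\rho(\alpha)^2\ge c\,d(\alpha,\mathcal H^*)^\nu$ on $\mathcal W$.

Until Section 3.4 we assume $\lambda_n,\zeta_n\to0$. Constants $c,C>0$ may change from line to line, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

## 3 The selection threshold of GroupLasso+AdaptiveGroupLasso

The analysis has three steps. We first determine how much penalty a network can save for a given error. We then find the size of the irrelevant Group Lasso weights. Finally, we compare the resulting adaptive penalty with the gradient that it must offset.

### 3.1 Characterizing the near-minimizers of the risk

**Definition 3.1.** An instance has *shrinkage order at most $\kappa\ge1$* if there is $C$ such that every $\alpha\in\mathcal W$ admits $\beta\in\mathcal K$ with
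$$\|u_\beta^{[:,k]}\|\le\|u_\alpha^{[:,k]}\|+C\rho(\alpha)^{1/\kappa}\quad\text{for all significant }k.$$

By the facts above, every instance has shrinkage order at most $\nu/2$. Lower bounds will come from the following structure.

**Definition 3.2.** Let $d_0\ge2$ and let $\kappa\ge2$ be an integer. Let $\alpha^*\in\mathcal W$ have first column $u^*$, with $\ell=\|u^*\|<A$, and all other columns zero. Denote the first input by $s$. We call $\alpha^*$ a *$\kappa$-witness* if:

- **(W1)** The first column of every $\alpha\in\mathcal W$ satisfies $\|u_\alpha\|\ge\ell-C\rho(\alpha)^{1/\kappa}$.
- **(W2)** For some $\delta$ with $\langle u^*,\delta\rangle>0$ and some function $\psi$,
$$F(\theta^*,u^*s+p^*+y\delta)=f^*(s)+y^\kappa\psi(s)+O(y^{\kappa+1})\qquad(y\to0).$$

Condition (W1) forces $f^*$ to be nonconstant. Applied to the column $u^*-\tau\delta$, it also forces $\psi\not\equiv0$. By part (ii) of the next lemma, neither definition depends on the input density.

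**Lemma 3.3.**

(i) *Let $a,b\ge0$ be continuous subanalytic functions on a compact box. If $a=O(b)$ as $\tau\downarrow0$ along every analytic arc $\alpha(\tau)$ in the box, then $a\le Cb$ on the box.*

(ii) *For every cube $\mathcal Q$ and integer $j$, we have $\|f_\alpha-f_\beta\|_{C^j(\mathcal Q)}\le C\|f_\alpha-f_\beta\|$ for all $\alpha,\beta\in\mathcal W$.*

*Proof.* (i) Otherwise the subanalytic set $\{(\alpha,t):0<t<1,\ b(\alpha)<ta(\alpha)\}$ has a point with $t=0$ in its closure. By the curve selection lemma, every point in the closure of a subanalytic set is the endpoint of an analytic arc that otherwise lies in the set (see Bierstone and Milman, 1988). Such an arc contradicts the hypothesis.

(ii) Squared Sobolev norms and the squared $L^2$ norm of $f_\alpha-f_\beta$ are analytic in $(\alpha,\beta)$. Along an arc, the difference is either zero or $\tau^N(g+O(\tau))$ with $g$ analytic and nonzero. In the second case all these norms have order $\tau^N$. Apply (i) and Sobolev embedding. ∎

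We now turn to tanh networks. Within the field of meromorphic germs at $x=0$, put $\mathbb F_0=\mathbb C(x)$. Obtain $\mathbb F_i$ from $\mathbb F_{i-1}$ by adjoining $e^{2g}$ for every pre-activation $g$ of layer $i$. Let $G_i$ contain one representative, up to sign, of each nonconstant pre-activation of that layer.

**Lemma 3.4** (proof in Appendix). *The functions $1$ and $\varphi^{(k)}(g)$, for $k\ge0$ and $g\in G_i$, are linearly independent over $\mathbb F_{i-1}$.*

In particular, an affine combination $h$ of the outputs of layer $i$ has a unique expression $h=\text{const}+\sum_{g\in G_i}c_g(h)\varphi(g)$.

Given an analytic arc $\alpha(\tau)$, we form these fields from the networks $\alpha(0)$ and $\alpha^*$ placed side by side. For power series, $O(\tau^N)$ means that all coefficients of degree less than $N$ vanish.

**Lemma 3.5.** *Let $g_j(\tau)$ be the pre-activations of layer $i$ along the arc, and let $h$ be an affine combination of the target's outputs in layer $i$. Suppose that*
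$$q(\tau)+\sum_ja_j(\tau)\varphi(g_j(\tau))=h+O(\tau^N),\tag{3.1}$$
*where $N>0$, $a_j\in\mathbb R[[\tau]]$ and $q\in\mathbb F_{i-1}[[\tau]]$. Fix $g\in G_i$ and put $J=\{j:g_j(0)=\pm g\}$. Negate pairs $(a_j,g_j)$ so that these signs are positive, and set $E_j=g_j(\tau)-g$. Then, for every polynomial $\Pi$ over $\mathbb F_{i-1}[[\tau]]$,*
$$\sum_{j\in J}a_j\Pi(E_j)=c_g(h)\Pi(0)+O(\tau^N).\tag{3.2}$$

*Proof.* Since $\varphi'=1-\varphi^2$, the Taylor coefficients of each $g_j(\tau)$ lie in $\mathbb F_{i-1}$. Neurons with constant $g_j(0)$ therefore contribute elements of $\mathbb F_{i-1}[[\tau]]$. Expand the other neurons around $g_j(0)$, and compare the coefficients of $\varphi^{(k)}(g)$ using Lemma 3.4. This gives (3.2) for $\Pi(E)=E^k$, and the general case follows by linearity. ∎

**Theorem 3.6.** *Every instance of a fully connected tanh network has shrinkage order at most $2d_2$. If $d_0\ge2$ and $d_1\ge3$, the network has a $2d_2$-witness in the interior of $\mathcal W$.*

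*Proof.* Define the *essential* functions of the target from the top down. At level $L$, take $f^*$. At level $i$, take those $g\in G_i$ for which $c_g(h)\ne0$ for some essential $h$ at level $i+1$. For essential $g$ at level 1, put
$$m_g=\Big\lceil\max_h|c_g(h)|/A\Big\rceil,\qquad \ell_k^2=\sum_gm_g(\partial_kg)^2,$$
where $h$ ranges over the essential functions at level 2.

*Step 1: some $\beta\in\mathcal K$ has significant column norms $\ell_k$.* Start from $\alpha^*$. Mark each neuron whose pre-activation is constant or, up to sign, essential. A marked neuron has $c_g=0$ for every inessential $g$ in the preceding layer. Its connections from unmarked neurons can thus be deleted without changing it. After doing so, set the rows of the unmarked first-layer neurons to zero.

At least $m_g$ first-layer neurons compute each essential $\pm g$. Retain $m_g$ of them, and divide $c_g(h)$ equally among them for each marked $h$ in layer 2. Disconnect the remaining copies and set their rows to zero. These operations preserve $f^*$ and the weight bound. Finally, set $v=0$.

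*Step 2: all $\alpha\in\mathcal W$ satisfy*
$$\|P_\alpha^{[:,k]}\|\ge\ell_k-C\rho(\alpha)^{1/(2d_2)}.\tag{3.3}$$
Take an arc with $f_{\alpha(\tau)}=f^*+O(\tau^N)$, where $N\ge1$. Call a function at level $i+1$ *tracked* if it satisfies (3.1) with real series $a_j,q$. The output is tracked. If $h$ is tracked, $i\ge2$ and $c_g(h)\neq0$, then $\Pi(E)=g+E$ gives
$$\sum_{j\in J}a_jg_j(\tau)=c_g(h)\,g+O(\tau^N).$$
Hence $g$ is tracked. By induction, all essential functions above level 1 are tracked with the same $N$. This is why depth does not enter the result.

Suppose $L\ge3$, and let $h$ be essential at level 2. Apply Lemma 3.5 to an essential function at level 3 in which $\varphi(h)$ occurs. The choice $\Pi=1$ shows that $J$ is nonempty. The choice $\Pi(E)=\prod_{j\in J}(E-E_j)$ gives $\prod_{j\in J}E_j=O(\tau^N)$. Since $|J|\le d_2$, some second-layer neuron has pre-activation $\pm h+O(\tau^{N/d_2})$. Thus $h$ satisfies (3.1) to order $N/d_2$ with $|a_j(0)|\le A$. For $L=2$ this conclusion is immediate.

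Now fix an essential $g$ at level 1, and choose $h$ to maximize $|c_g(h)|$. Taking $\Pi=1$ gives $\sum_{j\in J}a_j(0)=c_g(h)$, so $|J|\ge m_g$. If $|J|=m_g$, then $|c_g(h)|>(m_g-1)A$ forces all the $a_j(0)$, $j\in J$, to be nonzero and of one sign. Taking $\Pi(E)=E^2$ gives $\sum_Ja_jE_j^2=O(\tau^{N/d_2})$. The leading terms cannot cancel, so every $E_j$ is $O(\tau^{N/(2d_2)})$. Therefore
$$\sum_{j\in J}P^{[j,k]}(\tau)^2\ge m_g(\partial_kg)^2-O(\tau^{N/(2d_2)}).$$
If $|J|>m_g$, this inequality holds for small $\tau$ by continuity.

The sets $J$ are disjoint, so summing gives $\ell_k^2-\|P^{[:,k]}(\tau)\|^2\le O(\tau^{N/(2d_2)})$. If $\rho$ vanishes on the whole arc, this holds for every $N$, and the analytic left side is nonpositive for small $\tau\geq0$. Lemma 3.3(i) now yields (3.3). Together with Step 1, this proves the first claim.

*Step 3: a witness.* Set $a=A/2$, $w=9A/4$ and
$$u^*=(a,a,a,0,\dots,0),\qquad\delta=(0,5,-4,0,\dots,0).$$
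All biases are zero. Choose distinct $\vartheta_1,\dots,\vartheta_{d_2}\in(A/6,A/5)$. Give second-layer neuron $j$ the weights
$$(w-9\vartheta_j,\ 4\vartheta_j,\ 5\vartheta_j,\ 0,\dots,0),$$
all of which lie in $[0,A)$. When the first layer equals $u^*s+y\delta$, this neuron has pre-activation $w\varphi(as)+\vartheta_je$, where
$$e=4\varphi(as+5y)+5\varphi(as-4y)-9\varphi(as)=O(y^2).$$
This proves (W2) if $L=2$. Otherwise, solve the Vandermonde system $\sum_jc_j=1$ and $\sum_jc_j\vartheta_j^k=0$ for $1\le k<d_2$. Taylor's formula gives
$$\sum_jc_j\varphi\big(w\varphi(as)+\vartheta_je\big)=\varphi(w\varphi(as))+O(y^{2d_2}).$$
Use a small nonzero multiple of this sum as one pre-activation in layer 3. Connect it to the output along a single path with weights $A/2$, and set all other weights to zero. Then (W2) holds.

The only essential functions at levels 1 and 2 are $as$ and $w\varphi(as)$. Hence $m_g=3$ and $\ell_1=\sqrt3a=\|u^*\|<A$. So (3.3) is (W1). ∎

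For general analytic networks, the bound $\nu/2$ on the shrinkage order is attained.

**Proposition 3.7** (proof in Appendix). *For every integer $\kappa\ge2$, some analytic network has a $\kappa$-witness whose smallest Łojasiewicz exponent is $\nu=2\kappa$.*

### 3.2 Exact convergence rate of Group Lasso

Given $\kappa$, define
$$t_n=\max\{\lambda_n^{1/(2\kappa-1)},\,n^{-1/(2\kappa)}\},\qquad r_n=\max\{\zeta_n^{\kappa/(2\kappa-1)},\,n^{-1/2}\}.$$
Call a penalty sequence *strong* if its ratio to $n^{-1+1/(2\kappa)}$ tends to infinity, and *weak* if that ratio is bounded.

Let $\mathbb H$ be the Sobolev Hilbert space of order $d_0+1$ on a cube containing $\mathcal X$. Write $\mathbb E_n$ for the sample mean, and put
$$Z_n=\sqrt n\sup_{\|g\|_{\mathbb H}\le1}\big(|\mathbb E_n\epsilon g|+|(\mathbb E_n-\mathbb E)g|\big).$$

**Lemma 3.8** (proof in Appendix). *We have $Z_n=O_P(1)$ and, for all $\alpha\in\mathcal W$,*
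$$|R_n(\alpha)-R_n(\alpha^*)-\rho(\alpha)^2|\le \frac{CZ_n\rho(\alpha)}{\sqrt n},\qquad\|\nabla R_n(\alpha)\|\le C\Big(\rho(\alpha)+\frac{Z_n}{\sqrt n}\Big).$$
*The constant $C$ does not depend on the target.*

**The hard input laws.** Fix a witness. Let $\mu$ be a positive continuous density on $[-1,1]$, and let $b$ be continuous with $|b|\le1/2$. Both will be chosen in Lemma 3.11. Give $(s,\xi)$ the density $\mu(s)(1+b(s)\xi)/2$ on $(-1,1)^2$, so that
$$\mathbb E[\xi\mid s]=b(s)/3,\qquad \mathbb E[\xi^2\mid s]=1/3.$$
For $M\ge0$, let $\mathcal D_M$ be the law with first input $s$, second input $z=Ms+\xi$, and any further inputs independent and uniform on $(-1,1)$. It satisfies Assumption 2.1. Under these laws, $v$ denotes the column of $z$.

For weak penalties we need an event on which the noise points in a prescribed direction. A dot denotes $d/ds$. Fix $B>0$ and $h$ by
$$\tfrac5{18}B\|\dot f^*\|^2-\tfrac43\|\dot f^*\|\|\psi\|=2,\qquad h=\xi^\kappa\psi(s)+B\xi\dot f^*(s).\tag{3.4}$$
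For $T\ge1$, let $\mathcal E_n(T)$ be the event that, for all $g\in\mathbb H$,
$$|\sqrt n\,\mathbb E_n\epsilon g-T\langle h,g\rangle|+\sqrt n\,|(\mathbb E_n-\mathbb E)g|\le C_0\|g\|_{\mathbb H}.$$

**Lemma 3.9** (proof in Appendix). *For each $M$ there is $C_0$ such that $\liminf_n\mathbb P(\mathcal E_n(T))>0$ for every $T$. On this event, the functions $g_\alpha=\sqrt n(f_\alpha-f^*)$ satisfy*
$$n\big(R_n(\alpha)-R_n(\alpha^*)\big)=\|g_\alpha-Th\|^2-T^2\|h\|^2+O(\|g_\alpha\|),\tag{3.5}$$
*uniformly in $\alpha$, $n$ and $T$.*

**Theorem 3.10 (Rate of Group Lasso).**

(i) *On an instance of shrinkage order at most $\kappa$, $\rho(\hat\alpha)=O_P(t_n^\kappa)$. If $\lambda_n\gtrsim n^{-1+1/(2\kappa)}$, then also $\|\hat v\|=O_P(t_n)$.*

*Now let the target be a $\kappa$-witness, and let $\Xi>0$.*

(ii) *If $\lambda_n$ is strong and $M$ is large enough, then $\mathbb P(\|\hat v\|\ge\Xi t_n)\to1$ under $\mathcal D_M$.*

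(iii) *If $\lambda_n$ is weak and $T$ is large enough, then under $\mathcal D_0$ we have $\|\hat v\|\ge\Xi t_n$ on $\mathcal E_n(T)$ for all large $n$.*

*Proof.* Write $\hat\rho=\rho(\hat\alpha)$.

(i) Comparison with the point $\beta$ of Definition 3.1 gives
$$\hat\rho^2+\lambda_n\sum_l\|\hat v^{[:,l]}\|\le CZ_nn^{-1/2}\hat\rho+C\lambda_n\hat\rho^{1/\kappa}.$$
Thus $\hat\rho=O_P(t_n^\kappa)$, and the right side is $O_P(t_n^{2\kappa})$. Under the extra hypothesis, $\lambda_n\gtrsim t_n^{2\kappa-1}$, which gives the second claim.

(ii) In this part, $c$ and $C$ do not depend on $M$. Modify $\alpha^*$ by taking $u=u^*-M\tau\delta$ and $v=\tau\delta$. The first layer becomes $u^*s+p^*+\tau\xi\delta$, so $\rho\le C\tau^\kappa$ by (W2). For large $M$ and small $\tau>0$, the penalty is at most $\ell-cM\tau$. Take $\tau$ to be a small multiple of $(M\lambda_n)^{1/(2\kappa-1)}$. By (i) and Lemma 3.8,
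$$\hat\rho^2+\lambda_n(\operatorname{pen}(\hat\alpha)-\ell)\le-cM^{2\kappa/(2\kappa-1)}t_n^{2\kappa}+o_P(t_n^{2\kappa}).\tag{3.6}$$
In particular, $\|\hat u\|<\ell$ with probability tending to one. Since $\hat v\to0$ in probability, the same is true of the event $\|\hat u+M\hat v\|<A$.

In the variables $(s,\xi)$, the fitted network has first column $\hat u+M\hat v$. Condition (W1) under $\mathcal D_0$ therefore gives $\|\hat u\|+M\|\hat v\|\ge\ell-C\hat\rho^{1/\kappa}$. The left side of (3.6) is then at least
$$\hat\rho^2-C\lambda_n\hat\rho^{1/\kappa}-M\lambda_n\|\hat v\|\ge-Ct_n^{2\kappa}-M\lambda_n\|\hat v\|.$$
For large $M$, it follows that $\|\hat v\|\ge cM^{1/(2\kappa-1)}t_n$ with probability tending to one.

(iii) In this part, $c$ and $C$ do not depend on $T$. Put $\tau=(T/\sqrt n)^{1/\kappa}$, and obtain $\alpha'$ from $\alpha^*$ by taking $v=\tau\delta+B\tau^\kappa u^*$. Its first layer is $u^*(s+B\tau^\kappa\xi)+p^*+\tau\xi\delta$. By (W2) and analyticity, $g_{\alpha'}\to Th$ in every $C^j$ norm. Since $\lambda_n$ is weak,
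$$n\lambda_n(\operatorname{pen}(\alpha')-\ell)\le CT^{1/\kappa},\qquad n\lambda_n(\ell-\operatorname{pen}(\hat\alpha))\le C\|g_{\hat\alpha}\|^{1/\kappa},$$
where the second bound uses (W1). Comparing $\hat\alpha$ with $\alpha'$ in (3.5) gives $\|g_{\hat\alpha}-Th\|^2\le C(T+\|g_{\hat\alpha}\|)$. Hence $\|g_{\hat\alpha}-Th\|\le C\sqrt T$.

Lemma 3.3(ii), applied to $(\hat\alpha,\alpha')$, gives the same bound in $C^\kappa$. Since $\partial_z^\kappa h=\kappa!\,\psi\not\equiv0$, for large $T$ we get
$$cT/\sqrt n\le\sup_{\mathcal X}|\partial_z^\kappa f_{\hat\alpha}|\le C\|\hat v\|^\kappa.$$
The last inequality is the chain rule. As $t_n\asymp n^{-1/(2\kappa)}$, the claim follows. ∎

### 3.3 Necessary and sufficient conditions for selection consistency

A large $\hat v$ leaves $z$ lightly penalized. To show that $z$ is then selected, we need the second-stage bias to correlate with it. The next lemma provides this without describing the minimizers. Let $\mathcal W_0$ be the set of parameters whose columns all vanish except possibly the first, and put $D(\alpha)=\ell-\|u_\alpha\|$.

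**Lemma 3.11** (proof in Appendix). *Given a $\kappa$-witness, there are $\mu$, $b$ and $c>0$ with the following property. Suppose $0<\eta<c$, and $\alpha\in\mathcal W_0$ minimizes $\rho^2-\eta D$ over $\mathcal W_0$ to within $c\eta^{2\kappa/(2\kappa-1)}$. Then*
$$D(\alpha)>0,\qquad\big|\mathbb E[(f_\alpha-f^*)\dot f^*\xi]\big|\ge c\eta^{\kappa/(2\kappa-1)}.$$
*The functions $\mu$ and $b$ can be taken arbitrarily close to $1/2$ and $0$ in the uniform norm.*

We fix this choice in $\mathcal D_M$. Our main theorem concerns the condition
$$\zeta_n\gg t_n^\gamma\,r_n.\tag{$\mathrm T_\kappa$}$$

**Theorem 3.12 (Selection threshold).** *Let $\gamma>0$ and $\lambda_n,\zeta_n\to0$.*

(i) *Suppose $\lambda_n\gtrsim n^{-1+1/(2\kappa)}$ and $(\mathrm T_\kappa)$ holds. On every instance of shrinkage order at most $\kappa$, GL+AGL is selection consistent and $\rho(\tilde\alpha)=O_P(r_n)$.*

(ii) *Suppose the target is a $\kappa$-witness and $(\mathrm T_\kappa)$ fails. Then GL+AGL is not selection consistent under some $\mathcal D_M$.*

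(iii) *Suppose the target is a $\kappa$-witness, $\zeta_n$ is strong, and GL+AGL is selection consistent under $\mathcal D_0$. Then $\mathbb P(\rho(\tilde\alpha)\ge cr_n)\to1$ under $\mathcal D_0$.*

Parts (ii) and (iii) allow every vanishing sequence $\lambda_n\ge0$, including an unpenalized first stage.

*Proof.* Write $\tilde\rho=\rho(\tilde\alpha)$. For any $\lambda_n\to0$, Theorem 3.10(i) gives $d(\hat\alpha,\mathcal H^*)\to0$ in probability. The adaptive weights of the significant columns are therefore bounded with probability tending to one. On that event, Definition 3.1 and Lemma 3.8 give
$$\tilde\rho^2\le CZ_nn^{-1/2}\tilde\rho+C\zeta_n\tilde\rho^{1/\kappa}.$$
So $\tilde\rho=O_P(r_n)$ in all three parts.

*Sufficiency.* Since $r_n\to0$, all significant inputs are retained with probability tending to one. If $\tilde v^{[:,l]}\ne0$, shrinking that column is feasible. Optimality then requires
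$$\zeta_n\le\|\hat v^{[:,l]}\|^{\gamma}\,\|\nabla R_n(\tilde\alpha)\|=O_P(t_n^\gamma r_n).$$
Under $(\mathrm T_\kappa)$, this has vanishing probability. This proves (i).

*A necessary condition for correct selection.* Take a witness and a law $\mathcal D_M$. By (W1), we may discard an event of vanishing probability and assume $\ell/2\le\|\hat u\|\le A\sqrt{d_1}$. The second-stage penalty levels for $s$ and $z$ are
$$\eta=\zeta_n\|\hat u\|^{-\gamma}\asymp\zeta_n,\qquad\omega=\zeta_n\|\hat v\|^{-\gamma}.$$
Correct selection implies $\tilde\alpha\in\mathcal W_0$. On this event, write $\tilde f=f_{\tilde\alpha}$ and change the first two columns to $((1-M\tau)\tilde u,\tau\tilde u)$. This replaces $\tilde f(s)$ by $\tilde f(s+\tau\xi)$. The change is feasible for small $\tau>0$, and for both signs of $\tau$ if $\|\tilde u\|<A$. With $\Delta_n=\mathbb E_n[(Y-\tilde f)\,\xi\,\partial_s\tilde f]$, optimality gives
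$$2\Delta_n\le\omega A\sqrt{d_1},\qquad\text{and}\qquad 2|\Delta_n|\le(\omega+M\eta)A\ \text{ if }\|\tilde u\|<A.\tag{3.7}$$
By Lemma 3.3(ii),
$$\Delta_n=\mathbb E_n[\epsilon\xi\dot f^*]-\mathbb E[(\tilde f-f^*)\dot f^*\xi]+O(\tilde\rho^2+Z_nn^{-1/2}\tilde\rho).\tag{3.8}$$

*Strong $\zeta_n$.* If $\tilde\alpha\in\mathcal W_0$, it minimizes $R_n-\eta D$ on $\mathcal W_0$. By (W1), any minimizer of $\rho^2-\eta D$ there has $\rho=O(r_n)$. Lemma 3.8 thus shows that $\tilde\alpha$ minimizes $\rho^2-\eta D$ to within $O_P(r_n/\sqrt n)=o_P(r_n^2)$.

Outside an event of vanishing probability, Lemma 3.11 and (3.8) now give
$$\|\tilde u\|<\ell,\qquad\tilde\rho\ge cr_n,\qquad|\Delta_n|\ge cr_n,$$
with $c$ independent of $M$. This proves (iii). Moreover, $M\eta=o(r_n)$ because $\kappa\ge2$. By (3.7), there is $c_*>0$, independent of $M$, such that
$$\mathbb P(\tilde\alpha\in\mathcal W_0,\ \omega\le c_*r_n)\to0.\tag{3.9}$$

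*Weak $\zeta_n$.* Suppose $\tilde\alpha\in\mathcal W_0$ and $\mathcal E_n(T)$ occurs, and put $g=g_{\tilde\alpha}$. Comparison with $\alpha^*$, using (3.5) and (W1), gives
$$\|g\|^2\le2T\langle h,g\rangle+C(\|g\|+\|g\|^{1/\kappa}).$$
The function $g$ depends only on $s$, and $|\mathbb E[\xi\mid s]|\le1/6$. Hence $\|g\|\le2T(B\|\dot f^*\|/6+\|\psi\|)+C$. For large $n$, (3.8) and (3.4) yield
$$\sqrt n\,\Delta_n\ge T\big(\tfrac13B\|\dot f^*\|^2-\|\dot f^*\|\|\psi\|\big)-\tfrac16\|\dot f^*\|\|g\|-C\ge2T-C,$$
with $C$ independent of $T$. Here $r_n=O(n^{-1/2})$. The first inequality of (3.7) therefore shows that, for all large $T$,
$$\mathbb P(\mathcal E_n(T),\ \tilde\alpha\in\mathcal W_0,\ \omega\le c_*r_n)\to0.\tag{3.10}$$

*Necessity.* If $(\mathrm T_\kappa)$ fails, pass to a subsequence on which $\zeta_n\le\Lambda t_n^\gamma r_n$ for a constant $\Lambda$, and each penalty sequence is either strong or weak. Choose $\Xi$ with $\Lambda\Xi^{-\gamma}\le c_*$. Take $M$ from Theorem 3.10(ii) if $\lambda_n$ is strong, and $M=0$ otherwise. Then take $T$ large.

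By Theorem 3.10, $\omega\le c_*r_n$ on $\mathcal E_n(T)$, apart from an event of vanishing probability. By (3.9) or (3.10), $\mathbb P(\mathcal E_n(T),\tilde\alpha\in\mathcal W_0)\to0$. Lemma 3.9 shows that, along the subsequence, a non-significant input is selected with probability bounded away from zero. ∎

**Remark.** The proofs of (3.9) and (3.10) also apply to Group Lasso itself, with $\eta=\omega=\zeta_n=\lambda_n$. In that case $\omega=o(r_n)$. Thus, for a witness under $\mathcal D_0$, no sequence $\lambda_n\to0$ makes Group Lasso selection consistent, although the input density can be arbitrarily close to uniform on a cube.

### 3.4 Consequences for tuning

**Corollary 3.13.** *Consider a fully connected tanh network of any depth, with $d_0\ge2$ and $d_1\ge3$. Allow arbitrary deterministic nonnegative penalty sequences.*

(i) *If $\lambda_n\asymp n^{-1/4}$, then GL+AGL is universally consistent if and only if*
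$$1\gg\zeta_n\gg n^{-\gamma/(8d_2-4)}+n^{-1/2-\gamma/(16d_2-4)}.$$
*For $\gamma\le3$, the second term can be omitted.*

(ii) *Some tuning gives both selection consistency and excess risk $O_P(1/n)$ on every instance if and only if $\gamma>2d_2-1$.*

(iii) *Let $\gamma\le2d_2-1$. There is one instance on which every universally consistent tuning has*
$$n^{\gamma/(2d_2-1)}\rho(\tilde\alpha)^2\to\infty\quad\text{in probability}.$$
*Conversely, for any $a_n\to\infty$, some universally consistent tuning has excess risk $O_P(a_nn^{-\gamma/(2d_2-1)})$ on every instance.*

*Proof.* First, universal consistency requires $\lambda_n,\zeta_n\to0$. Suppose $\lambda_n\ge c$ along a subsequence, and take a nonconstant target of sufficiently small norm. Comparison with the zero network gives $\rho(\hat\alpha)\le\|f^*\|+o_P(1)$. By Lemma 3.8, $\|\nabla R_n(\hat\alpha)\|<c$ with probability tending to one, which forces every column to vanish. The same argument applies to $\zeta_n$, since the adaptive weights are at least $(A\sqrt{d_1})^{-\gamma}$.

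Now apply Theorems 3.6 and 3.12 with $\kappa=2d_2$. For strong $\lambda_n$, condition $(\mathrm T_\kappa)$ is equivalent to
$$\zeta_n\gg\lambda_n^{\gamma/(\kappa-1)}+n^{-1/2}\lambda_n^{\gamma/(2\kappa-1)}.\tag{3.11}$$
This gives (i).

For any $\lambda_n$, we have $\zeta_n\le r_n^{(2\kappa-1)/\kappa}$ and $t_n\ge n^{-1/(2\kappa)}$. So $(\mathrm T_\kappa)$ implies
$$r_n^2\gg n^{-\gamma/(\kappa-1)}.\tag{3.12}$$
If $\gamma\le\kappa-1$, this makes $\zeta_n$ strong, and Theorem 3.12(iii) gives the lower bounds in (ii) and (iii).

For the upper bounds, take $\lambda_n=n^{-1+1/(2\kappa)}$ and $\zeta_n\ge\lambda_n$. Then $(\mathrm T_\kappa)$ is equivalent to (3.12). If $\gamma>\kappa-1$, use $\zeta_n=\lambda_n$. Otherwise, choose $\zeta_n\to0$ so that the ratio in (3.12) diverges no faster than $a_n$. ∎

For example, take $d_2=20$ and $\gamma=2$, as in the first experiment of Dinh and Ho (2020b). With $\lambda_n\asymp n^{-1/4}$, the threshold for a tanh network is $\zeta_n\gg n^{-1/78}$. Even with the best $\lambda_n$, universal consistency costs an excess risk larger than $n^{-2/39}$ on some instance. Taking $\gamma=40$ and $\lambda_n=\zeta_n=n^{-79/80}$ restores the rate $1/n$.

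**Corollary 3.14.** *Consider an analytic network and a target with Łojasiewicz exponent $\nu>2$, and let $\lambda_n\asymp n^{-1/4}$. Then $\|\hat v\|=O_P(n^{-1/(4\nu-4)})$, and GL+AGL is selection consistent whenever*
$$1\gg\zeta_n\gg n^{-\gamma/(2\nu-4)}+n^{-1/2-\gamma/(4\nu-4)}.$$
*For every even $\nu\ge4$, neither the rate for $\hat v$ nor the lower threshold for $\zeta_n$ can be improved over this class.*

*Proof.* Use Theorems 3.10 and 3.12 and (3.11) with $\kappa=\nu/2$. Proposition 3.7 supplies the witness. ∎

## 4 Conclusions and Discussions

The Group Lasso rate of Dinh and Ho (2020b) for the irrelevant weights is optimal in $\nu$, apart from its logarithm. The exponent in their tuning condition can be roughly doubled, and no more. For fully connected tanh networks, the unknown $\nu$ can be replaced by $4d_2$, and this value is exact.

### 4.1 Comparison to related works

The closest results are the sufficient conditions of Dinh and Ho for irreducible shallow tanh networks (2020a) and for general analytic networks (2020b). Their two-stage argument is the model for our upper bounds. Neither paper gives necessary conditions. Ho and Dinh (2021) use the same estimator to select hidden nodes. For overspecified mixtures of regressions, Khalili et al. (2026) prove selection consistency with concave penalties and note that the adaptive Lasso does not meet their conditions. We know of no earlier width-dependent lower bound on the adaptive power.

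Identifying tanh networks through their poles goes back to Fefferman (1994), and Vlačić and Bölcskei (2021) removed his genericity assumptions. Grohs and Trödler (2026) prove full rank and Lipschitz stability on compact sets of regular parameters. Bioli et al. (2026) prove a one-layer form of Lemma 3.4 and expand clusters of shallow neurons in derivatives of tanh. Inequality (3.3) gives an explicit exponent at every target, including the singular ones, at any depth.

Several of our tools are borrowed:

- The differential-field arguments in Lemma 3.4 are classical (Rosenlicht, 1972).
- The use of second moments and annihilating polynomials follows the theory of finite mixtures (Chen, 1995; Wu and Yang, 2020).
- Lemma 3.3(ii) is a Bernstein-type inequality for analytic families (Roytwarf and Yomdin, 1997).
- Excess risk of order $1/n$ in singular analytic models is familiar from Watanabe (2009).
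- Lemma 3.9 is a standard contiguity argument.

### 4.2 Limitations and future works

Our lower bounds concern the global minimizers that define GL+AGL, and they are not minimax bounds. For instance, Lemma 3.8 shows that an unpenalized refit after correct selection has excess risk $O_P(1/n)$.

The thresholds are worst case. The hard targets satisfy Assumption 2.1, but they are not generic, since the weight bound forces them to repeat a neuron. It remains to compute the shrinkage order of each individual target, and its worst case for convolutional and residual networks. We also leave open sufficiency for $\lambda_n\ll n^{-1+1/(2\kappa)}$, although Corollary 3.13 shows that this range cannot improve the attainable risk.

## 5 Appendix

### 5.1 Proof of Lemma 3.4

Each $\mathbb F_i$ is closed under partial derivatives. We prove the lemma by induction, together with the following statement:

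$(\mathrm H_i)$ If $h$ is a nonconstant real affine combination of the outputs of layer $i-1$, then $e^h\notin\mathbb F_{i-1}$.

The outputs of layer 0 are the inputs, so $(\mathrm H_1)$ is clear. Assume $(\mathrm H_i)$ and write $\mathbb F=\mathbb F_{i-1}$.

Let $\mathcal L$ be the free abelian group of functions generated by $2(g-g(0))$, $g\in G_i$. The functions $e^h$, $h\in\mathcal L$, are linearly independent over $\mathbb F$. Otherwise, take a shortest relation and normalize it to $1+\sum_{h\ne0}c_he^h=0$. Any partial derivative gives a shorter relation, which must be trivial. So each $c_he^h$ is constant, contradicting $(\mathrm H_i)$.

Consequently, the exponentials $\chi_1,\dots,\chi_r$ of any basis of $\mathcal L$ are algebraically independent over $\mathbb F$, and $\mathbb F_i=\mathbb F(\chi)$. Each $g\in G_i$ has $e^{2g}=c\chi^{\mathbf m}$, with $c>0$ and $\mathbf m\in\mathbb Z^r\setminus\{0\}$.

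Given a nonempty set $G'\subseteq G_i$, choose $g\in G'$ for which the greatest common divisor $m$ of the entries of $\mathbf m$ is largest. Change the basis so that $e^{2g}=c\chi_1^m$. Then
$$\varphi(g)=1-\frac2{1+c\chi_1^m}$$
has a simple pole along $\chi_1=c^{-1/m}e^{\mathrm i\pi/m}$.

Suppose $\varphi(g')$, with $g'\in G'$, also has a pole there. Then $e^{2g'}=c'\chi_1^{m'}$ with $|m'|\le m$, and $c'c^{-m'/m}e^{\mathrm i\pi m'/m}=-1$. This forces $m'=\pm m$ and $c'=c^{\pm1}$, so $g'=\pm g$. Hence the pole belongs to $g$ alone.

The function $\varphi^{(k)}(g)$ is a polynomial of degree $k+1$ in $\varphi(g)$, so its pole has order $k+1$. In a nontrivial linear relation, let $G'$ be the set of functions $g$ that occur. The highest pole of the chosen $g$ cannot cancel. This proves the lemma for layer $i$.

Finally, let $h=\text{const}+\sum_{g\in G'}c_g\varphi(g)$ with $G'$ nonempty and all $c_g\ne0$. Choose $g$ as above, and a partial derivative with $\partial g\ne0$. Then $\partial h$ has a double pole. Since $\partial$ preserves $\mathbb F[\chi]$, the logarithmic derivative of a nonzero element of $\mathbb F(\chi)$ has at most simple poles. Thus $e^h\notin\mathbb F_i$, which is $(\mathrm H_{i+1})$. ∎

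### 5.2 Proof of Proposition 3.7

Take $d_0=d_1=2$, write $(g_1,g_2)=Px+p$, and set
$$f_\alpha=Q\big[\varphi(g_1)+(g_2-g_1)^\kappa\big]+q.$$
The target has $g_1=g_2=as$ with $a=A/2$, $q=0$ and $0<Q^*<\min\{A,A^{1-\kappa}\}$. Then $\ell=\sqrt2a<A$, and (W2) holds with $\delta=(0,1)$.

Consider an arc with $f_{\alpha(\tau)}=f^*+O(\tau^N)$, $N\ge1$. The polynomial term lies in $\mathbb F_0[[\tau]]$. Lemma 3.5 gives, for a common sign, $Q=\pm Q^*+O(\tau^N)$ and $g_1=\pm as+O(\tau^N)$. It follows that
$$Q(g_2-g_1)^\kappa+q=O(\tau^N).$$
The part of degree $\kappa$ in $x$ shows that the two rows of $P$ differ by $O(\tau^{N/\kappa})$. Evaluating at $x=0$ gives $q=\mp Q^*p_2^\kappa+O(\tau^N)$.

Keep $p_2$, and replace both rows by $\pm(a,0)$, $p_1$ by $0$, $Q$ by $\pm Q^*$, and $q$ by $\mp Q^*p_2^\kappa$. This is a point of $\mathcal H^*$ at distance $O(\tau^{N/\kappa})$, and its first column has norm $\ell$. Lemma 3.3(i) gives both (W1) and $d(\alpha,\mathcal H^*)^{2\kappa}\le C\rho(\alpha)^2$.

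Along $u^*-\tau\delta$, the distance to $\mathcal H^*$ has order $\tau$ by (W1), while $\rho^2=O(\tau^{2\kappa})$. So no smaller exponent works. ∎

### 5.3 Proofs of Lemmas 3.8 and 3.9

The space $\mathbb H$ has uniformly bounded point evaluations and satisfies $\|gg'\|_{\mathbb H}\le C\|g\|_{\mathbb H}\|g'\|_{\mathbb H}$. Each of the two functionals in $Z_n$ is a mean of i.i.d. centered Hilbert-space vectors with finite second moment. Hence $\mathbb EZ_n^2$ is bounded.

Put $g=f_\alpha-f^*$. Lemma 3.3(ii) gives $\|g\|_{\mathbb H}\le C\rho$, and $\rho$ is bounded. Lemma 3.8 now follows from
$$R_n(\alpha)-R_n(\alpha^*)=\rho^2+(\mathbb E_n-\mathbb E)g^2-2\mathbb E_n\epsilon g,\qquad\nabla R_n=2\mathbb E_n[(g-\epsilon)\nabla_\alpha f_\alpha].$$
The first identity also gives (3.5) on $\mathcal E_n(T)$.

Let $\mathbb Q_n$ be the law under which $\epsilon_i=\epsilon_i'+Th(X_i)/\sqrt n$, where the $\epsilon_i'$ are independent $\mathcal N(0,\sigma^2)$ variables. Under this law,
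$$\sqrt n\,\mathbb E_n\epsilon g-T\langle h,g\rangle=\sqrt n\,\mathbb E_n\epsilon'g+T(\mathbb E_n-\mathbb E)(hg).$$
For fixed $T$, the last term vanishes in probability, uniformly on the unit ball of $\mathbb H$. So some $C_0$ independent of $T$ gives $\mathbb Q_n(\mathcal E_n(T))\ge1/2$ for all large $n$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E_n(T))\ge\frac{\mathbb Q_n(\mathcal E_n(T))^2}{\mathbb E(d\mathbb Q_n/d\mathbb P)^2}\ge\frac14\exp\Big(-\frac{T^2\sup_{\mathcal X}h^2}{\sigma^2}\Big).\qquad∎$$

### 5.4 Proof of Lemma 3.11

We use two standard results.

- A function of one variable that is definable in the real field with restricted analytic functions is monotone on some interval $(0,\varepsilon)$ (van den Dries and Miller, 1996).
- By Mazur's theorem, a continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993).

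For a positive $m\in C[-1,1]$ and $0<t\le\ell$, define
$$\Psi_m(t)=\min\Big\{\int(f_\alpha-f^*)^2m\,ds:\ \alpha\in\mathcal W_0,\ D(\alpha)=t\Big\}.$$
For small $t$ we have $\Psi_m(t)\asymp t^{2\kappa}$. The lower bound is (W1), and the upper bound follows from (W2) with the column $u^*-\tau\delta$. The integral is analytic in $\alpha$, so $\Psi_m$ is definable. Therefore
$$\Gamma(m)=\lim_{t\downarrow0}\Psi_m(t)/t^{2\kappa}$$
exists in $(0,\infty)$.

The function $\Gamma$ is concave, monotone and homogeneous of degree one. The last two properties make it continuous. Choose a point $\mu$ of Gâteaux differentiability close to the constant $1/2$. By homogeneity, we may normalize $\mu$ to be a density.

Let $\eta_j\to0$ be positive, and let $\alpha_j$ minimize $\rho^2-\eta_jD$ over $\mathcal W_0$ to within $o(\eta_j^{2\kappa/(2\kappa-1)})$. For $G>0$, put
$$V(G)=\min_{y>0}(Gy^{2\kappa}-y).$$
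This function is negative and strictly increasing. Let $y_0$ be the unique minimizer when $G=\Gamma(\mu)$. Testing at $D=y_0\eta_j^{1/(2\kappa-1)}$ gives
$$\rho(\alpha_j)^2-\eta_jD(\alpha_j)\le\big(V(\Gamma(\mu))+o(1)\big)\eta_j^{2\kappa/(2\kappa-1)}.$$
Hence $D_j=D(\alpha_j)$ is eventually positive, $\rho(\alpha_j)\to0$, and $D_j\to0$ by (W1).

Write $D_j=y_j\eta_j^{1/(2\kappa-1)}$ and $\rho(\alpha_j)^2=G_jD_j^{2\kappa}$. Then $\liminf G_j\ge\Gamma(\mu)$ and $G_jy_j^{2\kappa}-y_j\le V(\Gamma(\mu))+o(1)$. It follows that $G_j\to\Gamma(\mu)$ and $y_j\to y_0$.

By Lemma 3.3(ii), the functions $(f_{\alpha_j}-f^*)/D_j^\kappa$ are bounded in $C^1[-1,1]$, so they are precompact in the uniform norm. Every limit point $g$ satisfies
$$\int g^2m\,ds\ge\Gamma(m)\quad\text{for all positive }m,\qquad\int g^2\mu\,ds=\Gamma(\mu).$$
Thus $g^2\,ds$ is a supergradient of $\Gamma$ at $\mu$, and differentiability makes it unique. So $|g|$ is one fixed nonzero continuous function, the same for all such sequences and all their limit points.

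Choose an interval on which $|g|>0$ and $\dot f^*\neq0$. Let $b\ge0$ be any nonzero continuous function supported there with $b\le1/2$. For every limit point, $g\dot f^*$ has constant sign on this interval. Therefore
$$\eta_j^{-\kappa/(2\kappa-1)}\big|\mathbb E[(f_{\alpha_j}-f^*)\dot f^*\xi]\big|\longrightarrow\frac{y_0^\kappa}3\int|g\dot f^*|\,b\,\mu\,ds>0.$$
If the lemma failed for every $c=1/j$, the counterexamples would form a sequence of the kind just considered. This would contradict either the limit above or the eventual positivity of $D_j$. ∎
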